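# Decision Time for Partially Observed Diffusions with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to distinguish two partially observed diffusions with small noise intensity $\varepsilon$, when their coefficients differ only in a region avoided by the deterministic trajectory. The state reaches this region in time $e^{U/\varepsilon}$, where $U$ is the quasipotential. We prove that no test succeeds before time $e^{\Gamma/\varepsilon}$, where $\Gamma$ is the value of a min–max problem for the minimum energy functional, and that $U<\Gamma\le 2U$ for every sensor. If the linearized system is observable, the sequential likelihood ratio test attains this exponent for randomly perturbed alternatives, and comes arbitrarily close to it for every sufficiently small localized bump in the drift. For linear systems $\Gamma$ is computed explicitly.

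**Key words:** Sequential detection, identifiability, nonlinear filtering, large deviations.

**Subject classifications:** 62L10, 62M02, 93E11, 60F10

## 1 Introduction

In this paper we compute the time needed to tell apart two partially observed diffusions whose deterministic limits cannot be told apart at all.

James and Le Gland [11] proved that the maximum likelihood estimator (MLE) is consistent on a fixed interval, as $\varepsilon\downarrow0$, if the deterministic system is identifiable. They also examined the threshold test of Baras and LaVigna, and showed that its error probabilities vanish under a stochastic identifiability condition alone. Our question lies between these two notions. Suppose that two models differ only in a region $O$ which the deterministic trajectory avoids. Their deterministic outputs coincide, but the noise eventually carries the state into $O$, and the test may still decide correctly. *How long does it take?*

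The natural guess is the Arrhenius time $e^{U(O)/\varepsilon}$ of a visit to $O$, see Freidlin and Wentzell [6]. This guess is wrong for every sensor, even one which measures all the coordinates. Let $I(z)$ be the least noise energy which explains an observation record $z$, and $I(z,O)$ the least energy of an explanation which visits $O$. The relevant exponent is
$$\Gamma(O)=\inf_z\,\{2I(z,O)-I(z)\}.$$
Informally, $z$ has probability $e^{-I(z)/\varepsilon}$, and the models disagree about this probability by at most $e^{-I(z,O)/\varepsilon}$. The number of trials needed is the probability divided by the square of the disagreement. We show that $\Gamma>U$, so that exponentially many visits pass before a decision is possible.

Large deviations for the filter on a fixed interval are due to Hijab [8], Heunis [7], and James and Baras [10]. The closest result is that of Reddy, Budhiraja and Apte [16], who give the probability that the conditional law behaves atypically. Joannides and Le Gland [12] treat Bayesian estimation in nonidentifiable models, again on a fixed interval. The balance between a probability and a squared disagreement is familiar from sparse mixture detection for independent samples, see Ingster [9], Cai and Wu [3], and Kotekal [13].

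Two further difficulties arise here. First, the filters must be compared over exponentially long times. We do this by exchanging pieces of two conditioned paths, in the spirit of van den Berg [2] and of Douc, Fort, Moulines and Priouret [5]. Second, the disagreement is a difference of two terms which may have the same exponential order, and could cancel. We exclude this by a transversality argument for the minimum energy problem, one step of which adapts the Lipschitz graph property of Mather [15].

## 2 Binary Sequential Detection

A *model* $(b,h)$ describes a signal in $\mathbf R^m$ and an observation in $\mathbf R^d$,
$$dX_t=b(X_t)\,dt+dW_t,\qquad dY_t=h(X_t)\,dt+dV_t,\qquad Y_0=0 .$$
Here $W$ and $V$ are Wiener processes with covariances $\varepsilon I_m$ and $\varepsilon I_d$, and $X_0,W,V$ are independent. Put $A\triangleq Db(0)$ and $H\triangleq Dh(0)$. The model is *stable* if

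(S1) $b$ and $h$ are of class $C_b^2$, and $b(0)=0$, $h(0)=0$,

(S2) the eigenvalues of $A$ have negative real parts, and every solution of $\dot x=b(x)$ tends to $0$,

(S3) $x^*b(x)\le-c|x|$ for $|x|\ge R_0$, with $c>0$.

It is *observable* if $He^{At}x\equiv0$ implies $x=0$.

We consider two stable models $(b_\theta,h_\theta)$, $\theta=0,1$, with laws $P_\theta$. In both, $X_0$ has density proportional to $e^{-S_0/\varepsilon}$, where $S_0\geq 0$ is finite, convex, and vanishes at exactly one point $\bar x$. We assume that **the models agree outside a nonempty bounded open set $O$, and the deterministic trajectory from $\bar x$ stays at a positive distance from $O$.** In particular $0\notin\bar O$.

Let $\mathcal Y_t$ be the observation filtration and $\hat h_\theta(t)\triangleq\mathbf E_\theta(h_\theta(X_t)\mid\mathcal Y_t)$. Let $\Lambda_t$ be the density of $P_1$ with respect to $P_0$ on $\mathcal Y_t$. Under $P_0$ we have [14]
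$$\log\Lambda_t=M_t-\tfrac12\langle M\rangle_t,\qquad\langle M\rangle_t=\frac1\varepsilon\int_0^t|\hat h_1-\hat h_0|^2ds,\tag{2.1}$$
where $M$ is a continuous martingale. For fixed $a_0,a_1>0$, the threshold test of [11] stops at
$$\tau^\varepsilon\triangleq\inf\{t:\varepsilon\log\Lambda_t\notin(-a_0,a_1)\}.$$

We write $u_\varepsilon\preceq e^{-K/\varepsilon}$ if $\limsup\varepsilon\log u_\varepsilon\le-K$, and $u_\varepsilon\succeq e^{-K/\varepsilon}$ if $\liminf\varepsilon\log u_\varepsilon\ge-K$. A quantity is *negligible* if it is $\preceq e^{-K/\varepsilon}$ for every $K$. The closed ball of radius $R$ about $0$ is $B_R$.

For $T=e^{\gamma/\varepsilon}$, put $\mathrm{err}_\varepsilon(\gamma)\triangleq\mathbf E_0(1\wedge\Lambda_T)$. This is the sum of the two error probabilities of the MLE on $[0,T]$, and no test has a smaller sum.

**Definition 2.1** *The pair of models is* undetectable at level $\gamma$ *if $\mathrm{err}_\varepsilon(\gamma)\to1$, and* detectable at level $\gamma$ *if $\mathrm{err}_\varepsilon(\gamma)$ is negligible.*

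**Lemma 2.2** *For $\theta=0,1$, the probability $P_\theta(\tau^\varepsilon\le e^{\gamma/\varepsilon})$ tends to $0$ in the first case and to $1$ in the second.*

PROOF. In the first case $\mathbf E_0|\Lambda_T-1|=2(1-\mathrm{err}_\varepsilon(\gamma))\to0$, and Doob's inequality applies. In the second, $P_0(\tau^\varepsilon>T)\le e^{a_0/\varepsilon}\mathrm{err}_\varepsilon(\gamma)$. The case $\theta=1$ is symmetric. □

## 3 Deterministic Detection Exponent

Fix one stable model. The *action* of a path is the integral of $\frac12|\dot\xi-b(\xi)|^2$ over its interval of definition. On $\mathcal X\triangleq H^1(\mathbf R;\mathbf R^m)$ it is denoted by $\mathcal A(\xi)$. A *record* is a function $z\in L^2([0,T];\mathbf R^d)$, with $T>0$ arbitrary. Set
$$\Phi(\xi)\triangleq\tfrac12\int_0^T|z_t-h(\xi_t)|^2dt,\qquad J(\xi,z)\triangleq\mathcal A(\xi)+\Phi(\xi),\qquad I(z)\triangleq\inf_{\mathcal X}J(\cdot,z).$$
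This is the stationary version of the functional used in [11].

Let $U(x)$ and $I(z,x)$ be the infima of $\mathcal A$ and of $J(\cdot,z)$ over paths in $\mathcal X$ which pass through $x$ at some time. Thus $U$ is the quasipotential. Define
$$\Gamma(x)\triangleq\inf_{T,z}\,\{2I(z,x)-I(z)\}.\tag{3.1}$$
We write $U(O)$, $I(z,O)$ and $\Gamma(O)$ for the infima over $x\in O$.

**Theorem 3.1** *Let $x\ne0$.*

*(i) $U(x)<\Gamma(x)\le2U(x)$. If the model is observable, then $\Gamma(x)<2U(x)$.*

*(ii) Let $A\Sigma+\Sigma A^*+I_m=0$, and let*
$$\Sigma_{\rm s}\triangleq\frac1{2\pi}\int_{\mathbf R}\big[(-i\omega-A^*)(i\omega-A)+H^*H\big]^{-1}d\omega$$
*be the stationary smoothing covariance. If $b$ and $h$ are linear on $\{y:\frac12y^*\Sigma^{-1}y\le x^*\Sigma^{-1}x+1\}$, then*
$$U(x)=x^*(2\Sigma)^{-1}x,\qquad\Gamma(x)=x^*(2\Sigma-\Sigma_{\rm s})^{-1}x .$$

For example, $A=-I_m$ and $H=\sigma I_m$ give $\Gamma/U=2/(2-(1+\sigma^2)^{-1/2})$. This ratio takes every value in $(1,2)$.

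We use two operations on paths.

- *Bending.* Adding $(x'-x)(1-|\cdot-t|)^+$ moves $\xi_t$ from $x$ to $x'$, and changes $\sqrt{\mathcal A}$ and $\sqrt J$ by at most $C|x'-x|$.
- *Cutting.* The part of a path after time $t$ can be replaced by a trajectory of $b$, which has no action. If $|\xi_t|\le\rho$, the part before $t$ can be replaced by a path coming from $0$, with action at most $C\rho^2$.

Only records with $I(z,x)\le\Gamma(x)+1$ matter in (3.1). Bending therefore shows that $U$, $I(z,\cdot)$ and $\Gamma$ are continuous, so that $O$ may be replaced by $\bar O$ in the infima. The proof of Theorem 3.1 needs some further estimates.

**Lemma 3.2** *(i) Given $R,K,\rho>0$, there are $R'$ and $N$ with the following property. A path of action at most $K$, which starts in $B_R$ or belongs to $\mathcal X$, stays in $B_{R'}$, and is contained in $B_\rho$ on all but $N$ of the intervals $[k,k+1]$. Also $\inf_{|x|\ge\rho}U(x)>0$.*

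*(ii) Let $\Psi\ge0$ be a finite functional of $\xi|_{[0,T]}$, let $I=\inf_{\mathcal X}(\mathcal A+\Psi)$, and let $R,\kappa>0$. For large $S$, the action plus $\Psi$ is at least $I-\kappa$ for every path on $[-S,S]$ starting in $B_R$. Moreover, for $\xi\in\mathcal X$,*
$$|t|\ge S,\ \ |\xi_t|\le R\quad\text{imply}\quad\mathcal A(\xi)+\Psi(\xi)\ge I+U(\xi_t)-\kappa .$$

*(iii) Let $g\in C^2$ be supported in a fixed compact set not containing $0$. If $\|g\|_\infty$ is small, then $(b+g,h)$ is stable. Its function $\Gamma$ tends locally uniformly to that of $(b,h)$ as $\|g\|_\infty\to0$.*

PROOF. (i) Put $u=\dot\xi-b(\xi)$. Outside $B_{R_0}$ we have $d|\xi|/dt\le-c+|u|\le|u|^2/4c$, which gives $R'$. Trajectories tend to $0$ uniformly on $B_{R'}$. By Gronwall's lemma there are $n$ and $\eta>0$ such that $|\xi|<\rho$ on $[k,k+1]$ whenever $\int_{k-n}^{k+1}|u|^2\le\eta$. A path in $\mathcal X$ thus has at most $C\int|u|^2$ exceptional intervals, and a path with a starting point has at most $n+1$ more. Both assertions follow.

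(ii) Only paths of bounded action need be considered. By (i), for large $S$ such a path visits $B_\rho$ during $(-S,0)$ and during $(T,S)$. Cutting at the first of these visits gives the first assertion. For the second, split the path at a visit lying between $t$ and $[0,T]$, and complete both halves by cutting. One half costs at least $I$, the other at least $U(\xi_t)$, and at most $C\rho^2$ has been added.

(iii) The radii $R_0$ and $R'$ can be chosen independently of $g$. Take $\rho$ with $g=0$ on $B_\rho$. Every perturbed trajectory enters $B_{R_0}$. By Gronwall's lemma it then reaches a point whose unperturbed trajectory stays in $B_\rho$. This proves stability.

If $\xi\in\mathcal X$ has perturbed action at most $K$ and $N$ exceptional intervals, then $N\le C\mathcal A(\xi)\le C(2K+N\|g\|^2_\infty)$. So $N$ is bounded for small $g$. The two versions of $\sqrt J$ therefore differ by at most $C_K\|g\|_\infty$ whenever either version of $J$ is at most $K$. The convergence follows. □

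PROOF OF THEOREM 3.1. (i) Let $z$ be the output on $[0,T]$ of the trajectory starting at $x$. Then $I(z,x)=U(x)$, so $\Gamma(x)\le2U(x)-I(z)$.

If the model is observable, the map from initial state to output on $[0,1]$ has an injective derivative at $0$. The trajectory from $x$ approaches $0$ without reaching it, so $z\ne0$ for large $T$. Paths of small action are uniformly small, by Lemma 3.2 (i). Hence $I(z)>0$.

Clearly $\Gamma(x)\ge U(x)$. Suppose that equality holds. Then there are records $z^n$, and compactly supported paths $\xi^n$ through $x$, with
$$\mathcal A(\xi^n)\to U(x),\qquad\|z^n-h(\xi^n)\|_{L^2[0,T_n]}\to0,\qquad I(z^n)\to U(x).$$
Put $u^n=\dot\xi^n-b(\xi^n)$. For $0<s<1$, let $\zeta^n$ solve $\dot\zeta=b(\zeta)+(1-s)u^n$ and vanish near $-\infty$. The difference $\chi=\xi^n-\zeta^n$ solves $\dot\chi=A_t\chi+su^n$, where $A_t$ is bounded, and is within $C\rho$ of $A$ outside $2N$ unit intervals.

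For small $\rho$, a quadratic Lyapunov function for $A$ bounds the transition matrix of $A_t$ by $Ce^{-c'(t-t')}$, uniformly in $n$ and $s$. Hence $\|\chi\|_{L^2}\le Cs$. Using $\zeta^n$ as a competitor in $I(z^n)$, we obtain
$$U(x)\le(1-s)^2U(x)+Cs^2 ,$$
which is false for small $s$.

(ii) For the globally linear model the formula for $U$ is classical. A path leaving the given ellipsoid has action at least $2U(x)+1$, so we may compute in that model.

Fix $T$ and a passage time $t$. Define $P$ by $\frac12y^*P^{-1}y=\inf\{J(\xi,0):\xi_t=y\}$. If $\hat\xi^z$ minimizes $J(\cdot,z)$, then $J(\xi,z)=I(z)+J(\xi-\hat\xi^z,0)$. The convex function $k(y)=\inf\{I(z):\hat\xi^z_t=y\}$ therefore satisfies
$$\inf_y\{k(y)+\tfrac12(x-y)^*P^{-1}(x-y)\}=U(x),$$
so its Legendre transform is $\frac12p^*(\Sigma-P)p$. With $T$ and $t$ fixed, (3.1) becomes
$$\inf_y\{k(y)+(x-y)^*P^{-1}(x-y)\}.$$
This function has transform $\frac12p^*(\Sigma-\frac12P)p$, and so equals $x^*(2\Sigma-P)^{-1}x$.

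If $[0,T]$ is replaced by $\mathbf R$, Plancherel's formula gives $P=\Sigma_{\rm s}$. Thus $P\ge\Sigma_{\rm s}$ in general, and cutting shows that $P\to\Sigma_{\rm s}$ as $t,T-t\to\infty$. □

## 4 Asymptotics of the Decision Time

We return to the two models of Section 2, and set
$$\Gamma_\star\triangleq\min\{\Gamma_0(O),\Gamma_1(O)\}.$$
The number $U(O)$ is the same for both models, and Theorem 3.1 gives $U(O)<\Gamma_\star\le2U(O)$.

A *bump* is a nonnegative, nonzero $C^2$ function $\phi$ with compact support. It is an *$r$-bump at $x$* if its support lies within distance $r$ of $x$ and $\|\phi\|_{C^1}\le r$. Fix any vector $v\ne0$ in $\mathbf R^m$. We can now state our main result.

**Theorem 4.1** *(i) The pair is undetectable at every level $\gamma<\Gamma_\star$.*

*(ii) If $\Gamma_0(O)\ne\Gamma_1(O)$, the pair is detectable at every level $\gamma>\Gamma_\star$. Hence $\varepsilon\log\tau^\varepsilon\to\Gamma_\star$ in probability under both hypotheses.*

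*(iii) Let $(b_0,h_0)$ be observable, let $x$ lie outside the closure of the trajectory from $\bar x$, and let $\delta>0$. There is $r>0$ such that, for every $r$-bump $\phi$ at $x$, the alternative $(b_1,h_1)=(b_0+\phi v,h_0)$ is undetectable at level $\Gamma_0(x)-\delta$ and detectable at level $\Gamma_0(x)+\delta$. Hence*
$$P_\theta\big(|\varepsilon\log\tau^\varepsilon-\Gamma_0(x)|\le\delta\big)\to1,\qquad\theta=0,1 .$$

*(iv) Let the models be observable. Let $\phi_1,\phi_2,\dots$ be bumps supported in $O$, such that every nonempty open subset of $O$ contains one of the supports. Replace $b_1$ by*
$$b_\omega=b_1+\sum_j\omega_j\phi_jv ,$$
*where the $\omega_j$ are independent, uniform on $[-1,1]$, and known to the observer. Assume that $\sum\|\phi_j\|_{C^2}$ is finite and small enough for all these models to be stable. Then, under both hypotheses,*
$$\varepsilon\log\tau^\varepsilon-\Gamma_\star(\omega)\to0$$
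*in probability, jointly in $\omega$ and $(X,Y)$.*

Three lemmas carry the proof. The first says that the two filters stay close.

**Lemma 4.2** *For every $\delta>0$,*
$$\sup_{t\ge e^{\delta/\varepsilon}}\mathbf E_0\big[(1\wedge\Lambda_t)\,|\hat h_1(t)-\hat h_0(t)|^2\big]\preceq e^{-\Gamma_\star/\varepsilon}.$$

For two stable models, let $Q,Q'$ be the laws of the increments of $Y$ on $[-S,S]$, each model being in its own stationary regime. Their Hellinger distance $\Delta_S$ is given by $\Delta_S^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It is nondecreasing in $S$.

**Lemma 4.3** *If $\Gamma_0(O)<\gamma<\Gamma_1(O)$, then $\Delta_S^2\succeq e^{-\gamma/\varepsilon}$ for some $S$.*

**Lemma 4.4** *Let $(b,h)$ be stable and observable, $x\ne0$, and $\gamma>\Gamma(x)$. There are $r$ and $S$ such that, for every $r$-bump $\phi$ at $x$, the models $(b+s\phi v,h)$, $|s|\le1$, are stable, and any two distinct ones satisfy $\Delta_S^2\succeq e^{-\gamma/\varepsilon}$.*

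We deduce the theorem now, and prove the lemmas in Sections 5 and 6. Standard estimates for the signal are collected in Lemma A.1.

PROOF OF THEOREM 4.1. (i) We may assume $\gamma>0$. Let $T=e^{\gamma/\varepsilon}$ and $t_0=e^{\delta/\varepsilon}$, with $\delta>0$ small. By Lemma A.1 (v), the probability of reaching $\bar O$ before $t_0$ tends to $0$. The models agree until then, so $\mathbf E_0|\Lambda_{t_0}-1|\to0$.

Let $\sigma$ be the first time $t\ge t_0$ at which $|\log\Lambda_t|\ge1$. By Lemma 4.2,
$$\mathbf E_0\big[\langle M\rangle_{\sigma\wedge T}-\langle M\rangle_{t_0}\big]\preceq e^{-(\Gamma_\star-\gamma)/\varepsilon}.$$
By (2.1), $\log\Lambda_{\sigma\wedge T}\to0$ in $P_0$-probability. Hence $P_0(\sigma\le T)\to0$ and $\Lambda_T\to1$ in probability, which proves (i).

For the other parts we use the following implication, which also holds along any sequence of values of $\varepsilon$:
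$$\Delta_S^2\succeq e^{-\gamma/\varepsilon}\quad\Longrightarrow\quad\text{the pair is detectable at level }\gamma+3\delta\text{ for every }\delta>0 .\tag{4.1}$$
Indeed, the observation interval contains $n=\lceil e^{(\gamma+\delta)/\varepsilon}\rceil$ windows of length $2S$, each preceded by a gap of length $e^{\delta/\varepsilon}$. By the Markov property and Lemma A.1 (i), (iv), the joint law of the increments on these windows is at negligible total variation distance from the product of the stationary laws. The least sum of errors for testing the two products is at most $(1-\frac12\Delta_S^2)^n$, which is negligible.

(ii) Combine Lemma 4.3, exchanging the models if necessary, with (4.1), part (i) and Lemma 2.2.

(iii) Take for $O$ the open ball of radius $r$ about $x$. By Lemma 3.2 (iii) and continuity, $\Gamma_\star\to\Gamma_0(x)$ as $r\to0$, uniformly in $\phi$. So (i) gives undetectability. Lemma 4.4 and (4.1) give detectability.

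(iv) Fix a sequence $\varepsilon\downarrow0$. For integer $S$ and rational $\gamma$, let $N_\varepsilon(S,\gamma)$ be the set of $\omega$ for which the distance to model $0$ satisfies $\Delta_S^2<e^{-\gamma/\varepsilon}$. Let $G(j,S,\gamma)$ be the set of $\omega$ such that the trace of $N_\varepsilon(S,\gamma)$ on the $j$th coordinate segment through $\omega$ has length tending to $0$.

By Fubini's theorem and dominated convergence, the probability of $N_\varepsilon(S,\gamma)\cap G(j,S,\gamma)$ tends to $0$. By a diagonal argument and the Borel–Cantelli lemma, we may pass to a subsequence along which, for each $(j,S,\gamma)$, almost every $\omega$ lies in only finitely many of these intersections.

We claim that $\gamma>\Gamma_\omega(O)$ implies $\omega\in G(j,S,\gamma)$ for some $j$ and $S$. Choose $x\in O$ and $\gamma'$ with $\Gamma_\omega(x)<\gamma'<\gamma$, and apply Lemma 4.4 to $(b_\omega,h_1)$, $x$ and $\gamma'$. Infinitely many of the supports lie within distance $r$ of $x$, so some $2\phi_j$ is an $r$-bump at $x$.

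By the triangle inequality for $\Delta_S$, two given distinct points of the $j$th segment cannot both lie in $N_\varepsilon(S,\gamma)$ once $\varepsilon$ is small. Integrating over pairs of points shows that the squared length of the trace tends to $0$. This proves the claim.

By (4.1), along the subsequence almost every $\omega$ is detectable at all levels above $\Gamma_\omega(O)$. If $\Gamma_0(O)<\Gamma_\omega(O)$, part (ii) applies instead. Together with (i) and Lemma 2.2, this gives the convergence along the subsequence. The original sequence was arbitrary. □

**Remark 4.5** When $\Gamma_0(O)=\Gamma_1(O)$, the lower bound is shown to be sharp only in the senses (iii) and (iv). We do not know whether $\varepsilon\log\tau^\varepsilon\to\Gamma_\star$ for every observable pair. Some hypothesis on the sensor is needed, as $h_0=h_1=0$ shows.

## 5 Comparison of the Two Filters

We use the pathwise form of the filter, see Davis [4]. For a continuous path $y$, define
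$$\varepsilon\log Z^y_{[s,t]}\triangleq h(X_t)^*(y_t-y_s)-\int_s^t(y_u-y_s)^*\,dh(X_u)-\tfrac12\int_s^t|h(X_u)|^2du .$$
The conditional law of $X$, given $Y=y$ on an interval, is its prior law weighted by $Z^y$ and normalized. The weights multiply over the *steps* $[k,k+1]$. Put
$$\mathcal K_k(x,E)\triangleq\mathbf E\big[Z^y_{[k,k+1]}\,1_E(X_{k+1})\mid X_k=x\big].$$

Let $F_k$ be the event that $X$ meets $\bar O$ during step $k$. Let $\mathcal K_k^\circ$ be the kernel obtained by restricting the expectation to the complement of $F_k$. *This kernel is the same for both models.*

Step $k$ is *quiet* if $X_k,X_{k+1}\in B_\rho$ and $|Y_t-Y_k|\le\rho$ throughout the step. The Appendix contains a proof of the following estimate.

**Lemma 5.1** *Let $\kappa>0$. For all small $\rho$, and then all small $\varepsilon$, the following holds. If $|y_t-y_k|\le\rho$ on $[k,k+1]$, $x\in B_\rho$, and $E\subset B_\rho$ has Lebesgue measure $|E|$, then*
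$$e^{-\kappa/\varepsilon}|E|\le\mathcal K_k^\circ(x,E)\le\mathcal K_k(x,E)\le e^{\kappa/\varepsilon}|E| .$$

The exponent $\Gamma$ enters through a second moment.

**Lemma 5.2** *For either model and every $\delta>0$,*
$$\sup_{k\ge e^{\delta/\varepsilon}}\ \sup_{t\ge0}\ \mathbf E\big[P(F_k\mid\mathcal Y_t)^2\big]\preceq e^{-\Gamma(O)/\varepsilon}.$$

PROOF. *A fixed window.* Let $\nu^y$ be the conditional law for the stationary model observed on $[0,T]$. Let $F$ be the closed event of meeting $\bar O$ during a given step of this window. If $\dot y=z\in L^2$, then $\varepsilon\log Z^y=\frac12\|z\|^2-\Phi(X)$. Lemma A.1 (ii) and Varadhan's lemma give
$$\nu^y(F)\preceq e^{-(I(z,O)-I(z))/\varepsilon}.\tag{5.1}$$

The same bound holds for $\nu^{y^\varepsilon}(F)$ whenever $y^\varepsilon\to y$ uniformly. Indeed, by Itô's formula, $\varepsilon\log(Z^{y^\varepsilon}/Z^y)$ is the sum of a uniformly vanishing term and a martingale with bracket $o(\varepsilon)$. Thus $\varepsilon\log\mathbf E(Z^{y^\varepsilon}/Z^y)^p\to0$ for every real $p$. Hölder's inequality with large $|p|$ then transfers the bounds on the numerator and the denominator of $\nu^y(F)$.

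Now $\mathbf E[\nu^Y(F)^2]=\mathbf E[1_F\,\nu^Y(F)]$, and $\nu^Y(F)\le1$. Cover a compact level set of the rate function of $(X,Y)$ by finitely many balls, on each of which (5.1) holds up to an arbitrarily small error in the exponent. The large deviations upper bound on each ball gives
$$\limsup\varepsilon\log\mathbf E[\nu^Y(F)^2]\le-\inf_{\xi\in F,\,z}\{J(\xi,z)+I(z,O)-I(z)\}\le-\Gamma(O).\tag{5.2}$$

*Localization.* Fix $\kappa$ and $\rho$ as in Lemma 5.1. Consider the window formed by the steps $k-n,\dots,k+n$. Let $G$ be the event that fewer than $n/2$ of them fail to be quiet. By Lemma A.1 (iii) we can fix $n$ so that $P(G^c)\preceq e^{-\Gamma(O)/\varepsilon}$, uniformly in $k$, and also in the stationary regime.

By Jensen's inequality we may assume $t\ge k+n+1$. Let $\mu$ be the conditional law given $\mathcal Y_t$. Let $\nu$ be the stationary conditional law computed from the window alone.

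Take steps $i<k<j$ of the window on which the increments of $Y$ are at most $\rho$. Let $E_{ij}$ be the event that both steps are quiet. Conditionally on $E_{ij}$, consider the law of the path on $[i+1,j]$. By Lemma 5.1, replacing the kernels at $i$ and $j$ by Lebesgue measure on $B_\rho$ changes this law by a factor between $e^{-4\kappa/\varepsilon}$ and $e^{4\kappa/\varepsilon}$. After the replacement it is the same for $\mu$ and $\nu$. Hence $\mu(F_k\mid E_{ij})\le e^{8\kappa/\varepsilon}\nu(F_k\mid E_{ij})$, and
$$\mu(F_k\cap E_{ij})\,\nu(E_{ij})\le e^{8\kappa/\varepsilon}\nu(F_k).$$
Any two paths in $G$ belong to a common $E_{ij}$. Summing over $i$ and $j$ gives
$$\mu(F_k)\le\mu(G^c)+\nu(G^c)+n^2e^{8\kappa/\varepsilon}\nu(F_k).$$

Square and take expectations. By Lemma A.1 (iv), the terms involving $\nu$ may be evaluated in the stationary regime, with negligible error. Apply (5.2), and let $\kappa\downarrow0$. □

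PROOF OF LEMMA 4.2. Fix $0<\kappa<\delta/5$, and take $\rho$ from Lemma 5.1 for both models. Let $L=\lceil e^{5\kappa/\varepsilon}\rceil$, and consider the window $[\lfloor t\rfloor-L,t]$. Let $F$ be the event of meeting $\bar O$ in this window. Let $G$ be the event that at most $L/4$ of its complete steps fail to be quiet. Applying Lemma A.1 (iii) to blocks of $8N$ steps shows that $P_\theta(G^c)$ is negligible.

Let $\mu_\theta$ be the conditional law given $\mathcal Y_t$ in model $\theta$. On a complete step where the increments of $Y$ are at most $\rho$, set
$$\mathcal M_k(x,dx')=e^{-\kappa/\varepsilon}1_{B_\rho}(x)1_{B_\rho}(x')\,dx'.$$
On all other steps, including the final incomplete one, set $\mathcal M_k=0$. Then
$$\mathcal K^\theta_k=\mathcal M_k+(\mathcal K^\circ_k-\mathcal M_k)+(\mathcal K_k^\theta-\mathcal K^\circ_k)$$
is a sum of nonnegative kernels, of which only the last depends on $\theta$. Accordingly, give each step of the window a random label: *marked*, *plain* or *visiting*.

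Draw labelled chains $\xi$ and $\xi'$ independently from $\mu_0$ and $\mu_1$. Let $E$ be the event that neither has a visiting step in the window, and that some step is marked in both. On $E$, exchange the parts of the chains which follow the last common marked step. This is an involution of $E$. It preserves the product weight, because $\mathcal M_k$ has product form and the later kernels do not depend on $\theta$. It changes the sign of $h_0(\xi_t)-h_1(\xi'_t)$, because both endpoints lie outside $O$. Hence $E$ contributes nothing to $\hat h_0(t)-\hat h_1(t)$.

Given the positions of both chains, the labels are independent. A step which is quiet for both is marked in both with probability at least $e^{-4\kappa/\varepsilon}$. Two chains in $G$ have at least $L/2$ such steps. Therefore
$$|\hat h_0(t)-\hat h_1(t)|\le C\sum_{\theta}\big[\mu_\theta(F)+\mu_\theta(G^c)\big]+C(1-e^{-4\kappa/\varepsilon})^{L/2}.$$

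The last term is negligible. On $\mathcal Y_t$, the measure $(1\wedge\Lambda_t)P_0$ is dominated by both $P_0$ and $P_1$, so each remaining term can be estimated under its own model. Lemma 5.2 gives $\mathbf E_\theta[\mu_\theta(F)^2]\preceq e^{-(\Gamma_\star-10\kappa)/\varepsilon}$, uniformly in $t\ge e^{\delta/\varepsilon}$. Let $\kappa\downarrow0$. □

## 6 Separation of the Observation Laws

For any statistic $f$, the Cauchy–Schwarz inequality gives
$$(Qf-Q'f)^2\le2\Delta_S^2\,(Qf^2+Q'f^2).\tag{6.1}$$
Fix a record $z$ and an orthonormal basis $(e_j)$ of $L^2([0,T];\mathbf R^d)$. Let $\Pi_n$ project onto its first $n$ vectors, and define
$$f_n\triangleq\exp\Big\{-\frac n{2\varepsilon}\sum_{j\le n}\Big(\int_0^Te_j^*(dY-z\,dt)\Big)^2\Big\}\in[0,1].$$
A Gaussian integration gives
$$\mathbf E(f_n\mid X)=c_ne^{-\Phi_n(X)/\varepsilon},\qquad\Phi_n(\xi)\triangleq\frac n{2(n+1)}\|\Pi_n(z-h(\xi))\|^2,\tag{6.2}$$
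where $c_n=(n+1)^{-n/2}$. As $n\to\infty$, $\Phi_n\to\Phi$ uniformly on compact sets of continuous paths, and so do the $L^2$ gradients.

The next lemma controls the effect of the two invariant laws being different.

**Lemma 6.1** *Let two stable models, with invariant laws $\pi_0$ and $\pi_1$, agree outside $O$. Let $R$ be given for both laws by Lemma A.1 (i), with $K\ge U(O)+a+1$. If $0\le\psi_\varepsilon\le e^{1/\varepsilon}$ and $\sup_{B_R}\psi_\varepsilon\preceq e^{-a/\varepsilon}$, then*
$$|\pi_0\psi_\varepsilon-\pi_1\psi_\varepsilon|\preceq e^{-(U(O)+a)/\varepsilon}.$$

PROOF. Start both signals at the same point, with law $\pi_0$, and drive them by the same noise for a time $e^{\delta/\varepsilon}$. By Lemma A.1 (ii), they separate with probability $\preceq e^{-(U(O)-\delta)/\varepsilon}$. Their final laws are $\pi_0$ and, up to a negligible error, $\pi_1$. Since $\delta$ is arbitrary, $\|\pi_0-\pi_1\|_{TV}\preceq e^{-U(O)/\varepsilon}$. Now integrate separately over $B_R$ and its complement. □

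PROOF OF LEMMA 4.3. For a record $z$, write $\ell_\theta=I_\theta(z,O)$ and $I_\theta=I_\theta(z)$. Then $I_\theta=\min(\ell_\theta,\ell^\circ)$, where $\ell^\circ$, the infimum over paths avoiding $O$, is common to both models.

Choose $z$ with $2\ell_0-I_0<\gamma$. The function $\ell\mapsto2\ell-\min(\ell,\ell^\circ)$ is increasing, and $\gamma<\Gamma_1(O)\le2U(O)$. Hence
$$\ell_0<\ell_1,\qquad\ell_0<U(O)+I_0,\qquad2\ell_0-I_0<\gamma .$$
These inequalities persist when $\Phi$ is replaced by $\Phi_n$ with $n$ large. We make this replacement, and note that $I_0\le I_1$.

Let $\kappa$ be small and $S$ large, and let $F$ be the event of meeting $O$ during $[-S,S]$. In the stationary regimes, (6.2) and Varadhan's lemma give
$$\mathbf E_0(f_n1_F)\succeq e^{-(\ell_0+\kappa)/\varepsilon},\qquad\mathbf E_1(f_n1_F)\preceq e^{-\ell_1/\varepsilon},\qquad\mathbf E_\theta f_n^2\le\mathbf E_\theta f_n\preceq e^{-I_0/\varepsilon}.$$

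The function $\psi_\varepsilon(y)=\mathbf E_\theta(f_n1_{F^c}\mid X_{-S}=y)$ does not depend on $\theta$. By Lemma 3.2 (ii), Lemma 6.1 applies to it with $a=I_0-\kappa$. The first of the displayed terms therefore dominates the difference of the means, and
$$|\mathbf E_0f_n-\mathbf E_1f_n|\succeq e^{-(\ell_0+\kappa)/\varepsilon}.$$
Conclude by (6.1). □

In Lemma 4.4 the two contributions from $O$ may have the same exponent. We shall perturb the statistic so that their difference has a definite sign.

Fix a stable observable model, a point $x\ne0$ and a record $z$. For $S>T+1$ and $\lambda\in\mathbf R^m$, put
$$\beta_t\triangleq He^{A(t-S)}\lambda\,1_{[S-1,S]}(t).$$
If $m=1$, add to $\beta$ the mirror image of this function on $[-S,-S+1]$, with a second parameter $\lambda'$. Statements about small $\lambda$ then refer to the pair $(\lambda,\lambda')$. For paths on $[-S,S]$ define
$$\Psi(\xi)\triangleq\Phi(\xi)+\int_{-S}^S\beta_t^*h(\xi_t)\,dt,\qquad\mathcal J_\lambda(\xi)\triangleq U(\xi_{-S})+\tfrac12\int_{-S}^S|\dot\xi-b(\xi)|^2dt+\Psi(\xi).$$

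Let $\ell_\lambda$ be the minimum of $\mathcal J_\lambda$ over paths through $x$. A *minimizer* is a path attaining it, and its *contact times* are the times at which it equals $x$.

The *costate* of any continuous path $\xi$ is the solution of
$$\dot q_t=-Db(\xi_t)^*q_t+\nabla\Psi(\xi)_t,\qquad q_S=0,\tag{6.3}$$
where $\nabla\Psi$ is the $L^2$ gradient. Integration by parts shows that
$$\dot\chi=Db(\xi)\chi+g,\ \ \chi_{-S}=0\quad\text{imply}\quad\langle\nabla\Psi(\xi),\chi\rangle=-\int_{-S}^Sq_t^*g_t\,dt .\tag{6.4}$$

**Lemma 6.2** *Let $z$ be continuous, with $I(z,x)<I(z)+U(x)$, and let $S$ be large. Then $\ell_\lambda\to I(z,x)$ as $\lambda\to0$. For almost every small $\lambda$, one of the following holds:*

*(a) all minimizers have the same single contact time $t$ and the same costate $q_t$, and $v^*q_t\ne0$;*

*(b) $m=1$, the minimizer is unique, it crosses $x$ with nonzero speed, and both its endpoints lie in $B_{|x|/2}$.*

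PROOF. *Step 1: location of the minimizers.* The functional $\mathcal J_\lambda$ has compact level sets and is continuous in $\lambda$, uniformly in the path. Thus minimizers exist, and the pairs ($\lambda$, minimizer) form a compact set when $\lambda$ ranges over a closed ball.

The value $\mathcal J_0(\xi)$ is the infimum of $J$ over the extensions of $\xi$ to $\mathbf R$. By Lemma 3.2 (ii), there is $S_1>T$ such that for all $S>S_1+2$ we have $\ell_0=I(z,x)$, with all contact times in $(-S_1,S_1)$. After time $S_1$ these minimizers follow the flow of $b$, from a ball independent of $S$.

Consequently, given $\rho>0$, for large $S$ and then small $\lambda$, all contact times lie in $(-S_1,S_1)$ and all minimizers satisfy $|\xi_S|<\rho$.

*Step 2: the path after a contact.* By (6.4), after any contact time a minimizer solves the Hamiltonian system formed by (6.3) and $\dot\xi=b(\xi)+q$. On $[S-1,S]$, the solutions with $q_S=0$ are $C^1$ functions of $\zeta=\xi_S$ and $\lambda$. Put
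$$\mathcal G\triangleq\int_{-1}^0e^{A^*t}H^*He^{At}dt,\qquad\Xi(\xi)\triangleq\int_{S-1}^Se^{A^*(t-S)}H^*h(\xi_t)\,dt .$$
The Gramian $\mathcal G$ is invertible by observability. At $(\zeta,\lambda)=(0,0)$,
$$\partial_\zeta\xi_{S-1}=e^{-A},\qquad\partial_\zeta q_{S-1}=0,\qquad\partial_\lambda q_{S-1}=-e^{A^*}\mathcal G,\qquad\partial_\zeta\Xi=\mathcal G .$$
Thus $(\zeta,\lambda)\mapsto(\xi_{S-1},q_{S-1})$ and $(\zeta,\lambda)\mapsto(\Xi,\lambda)$ are diffeomorphisms on a neighbourhood of the origin which does not depend on $S$. Choose $\rho<|x|/2$ in Step 1 accordingly. There are two consequences.

First, between a contact time and $S-1$ the Hamiltonian system does not involve $\lambda$. Hence there is a locally Lipschitz map $\mathcal L$, on an open subset of $\mathbf R\times\mathbf R^m$, such that
$$\lambda=\mathcal L(t,q_t)\quad\text{at every contact time of every minimizer}.\tag{6.5}$$

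Second, $\ell_\lambda$ is concave in $\lambda$, and $\Xi(\xi)$ is a supergradient for every minimizer $\xi$. For almost every $\lambda$, all minimizers therefore have the same $\Xi$, and so the same $\zeta$. For such $\lambda$, *after a contact time every minimizer follows one and the same solution of the Hamiltonian system.*

We also need the corner condition
$$|\dot\xi_{t-}|=|\dot\xi_{t+}|=|b(x)+q_t|\quad\text{at a contact time }t.\tag{6.6}$$
To see this, reparametrize $[t-\eta,t+\eta]$ piecewise linearly so that the contact occurs at $t+\sigma\eta$. The cost changes by
$$\tfrac\eta2\Big[|\dot\xi_{t-}|^2\big(\tfrac1{1+\sigma}-1\big)+|\dot\xi_{t+}|^2\big(\tfrac1{1-\sigma}-1\big)\Big]+o(\eta).$$
The bracket must be minimal at $\sigma=0$, which gives (6.6).

*Step 3: the case $m\ge2$.* Let $\mathcal B$ be the compact set of all pairs $(t,q_t)$ in (6.5), for $\lambda$ in a small closed ball. Before a contact time $t$, a minimizer solves a problem which does not involve $\lambda$. Two minimizers with the same contact time can therefore exchange their initial parts, even if they belong to different $\lambda$.

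By (6.6), each $t$-section of $\mathcal B$ thus lies in a sphere centred at $-b(x)$. By Fubini's theorem, $\mathcal B\cap\{v^*q=0\}$ is a null subset of the $m$-dimensional space $\mathbf R\times v^\perp$. Its image under $\mathcal L$ is null. So $v^*q_t\ne0$ at all contacts, for almost every $\lambda$.

For $0<\eta<1$, let $\mathcal B_\eta$ consist of the pairs $(t,q_t)$ whose minimizer has another contact at or after $t+\eta$. Let $w(y,s)$ be the least cost on $[-S,s]$ of a path ending at $y$. For $s\le S-1$ it is independent of $\lambda$.

Such a minimizer is optimal for $w$ up to its later contact. It solves the Euler–Lagrange equation on that whole interval, with uniform bounds. For $s\in[t,t+\eta/2]$, bend it linearly on $[s-\eta/2,s]$ so that it ends at $y$, or on $[s,s+\eta/2]$ so that it starts at $y$. The first variations are $\pm q_s^*(y-\xi_s)$, and dynamic programming gives
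$$|w(y,s)-w(\xi_s,s)-q_s^*(y-\xi_s)|\le C_\eta|y-\xi_s|^2 .$$

Take two such minimizers, with contact times $t\le t'\le t+\eta/2$. Compare their expansions at $s=t'$ on a ball of radius $|\xi_s-\xi'_s|\le C|t-t'|$. This gives $|q_s-q'_s|\le C_\eta'|t-t'|$. Costates are Lipschitz in time, so $|q_t-q'_{t'}|\le C''_\eta|t-t'|$.

Thus $\mathcal B_\eta$ lies in finitely many Lipschitz curves, and $\mathcal L(\mathcal B_\eta)$ is null because $m\ge2$. For almost every $\lambda$, no minimizer has two contacts. Finally, if two minimizers had contacts $t<t'$, then by Step 2 the first would also have a contact at $t'$. This proves (a).

*Step 4: the case $m=1$.* Here $U(y)=-2\int_0^yb$, and
$$\mathcal J_\lambda(\xi)=\tfrac12U(\xi_{-S})+\tfrac12U(\xi_S)+\tfrac12\int_{-S}^S\big(\dot\xi^2+b(\xi)^2\big)dt+\Psi(\xi).$$
This form is preserved by time reversal, so Steps 1 and 2 also apply to the initial parts of the minimizers. In particular $(\lambda,\lambda')$ is a locally Lipschitz function of $(t,\dot\xi_{t-},\dot\xi_{t+})$. By (6.6), the parameters for which some contact has speed $0$ or $|b(x)|$ lie on countably many Lipschitz curves. Discard them. Then $q_t\ne0$ and $\dot\xi_{t\pm}\ne0$ at every contact.

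If only one contact time occurs among all minimizers, (a) holds. Otherwise some minimizer has two contacts, and so solves the Euler–Lagrange equation on all of $[-S,S]$. Any other minimizer agrees with it both after and before its own contact, by Step 2 and its mirror image. This is (b). □

PROOF OF LEMMA 4.4. *Choice of the statistic.* The function $\sqrt J$ is Lipschitz in $z\in L^2$, and $\Gamma(x)<2U(x)$. Hence there is a continuous record for which $\ell=I(z,x)$ and $I=I(z)$ satisfy $2\ell-I<\min(\gamma,2U(x))$. Choose $0<\kappa<1$ with
$$\ell+5\kappa<I+U(x),\qquad2\ell-I+5\kappa<\gamma .$$

Write $b^s=b+s\phi v$. For small $r$ these drifts are stable, by Lemma 3.2 (iii). Take $R$ from Lemma A.1 (i) with $K=U(x)+I+1$, valid for all of them. Take $S$ large enough for Lemma 3.2 (ii), applied to $\Phi$, and for Lemma 6.2. Fix a small $\lambda$ satisfying (a) or (b), with $\ell_\lambda<\ell+\kappa/2$. Afterwards $n$ will be taken large and $r$ small. Set
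$$f\triangleq f_n\exp\Big\{-\frac1\varepsilon\int\beta^*dY-\frac1{2\varepsilon}\int|\beta|^2dt\Big\},\qquad\Psi_n\triangleq\Psi-\Phi+\Phi_n .$$
Then $\mathbf E(f\mid X)=c_ne^{-\Psi_n(X)/\varepsilon}$. As $\lambda$ is small,
$$\mathbf E(f\mid X)\le e^{\kappa/\varepsilon},\qquad\mathbf E(f^2\mid X)\le e^{\kappa/\varepsilon}\,\mathbf E(f\mid X).$$

For paths starting in $B_R$, the $b^s$-action plus $\Psi_n$ is at least $I-2\kappa$. This follows from Lemma 3.2 (ii), since all the perturbations are uniformly small on paths of bounded action. Hence the stationary second moment of $f$ in model $s$ is $\preceq e^{-(I-3\kappa)/\varepsilon}$.

Let $E(s)$ be the mean of $f$ when the drift is $b^s$ and $X_{-S}$ has the invariant law of $b$. Apply Lemma 6.1 with $O=\{\phi>0\}$ and $a=I-2\kappa$, noting that $|U(O)-U(x)|\le\kappa$ for small $r$. It shows that $E(s)$ differs from the stationary mean in model $s$ by $\preceq e^{-(\ell+2\kappa)/\varepsilon}$. In view of (6.1), it remains to prove
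$$|E(s)-E(s')|\succeq e^{-(\ell+\kappa)/\varepsilon}\qquad\text{for }s<s'.\tag{6.7}$$
Let $\mathcal J^s$ and $q^s$ denote $\mathcal J_\lambda$ and the costate, formed with $b^s$ and $\Psi_n$, the initial cost $U$ being unchanged.

*Case (a).* Suppose $v^*q_t>0$; the other sign is treated in the same way. There is $0<\eta<\kappa$ such that, for all large $n$, all small $r$, all $r$-bumps and all $|s|\le1$,
$$\mathcal J^s(\xi)\le\ell_\lambda+\eta,\ \ |\xi_t-x|\le r\quad\text{imply}\quad v^*q^s_t>0 .\tag{6.8}$$
Otherwise there would be counterexamples with $\eta,r\to0$ and $n\to\infty$. A subsequence would converge uniformly to a minimizer, and the times would converge to its contact time. The costates would converge uniformly too, because $\|\phi\|_{C^1}\le r$. This contradicts (a).

Let $X^\sigma$ be the signal with drift $b^\sigma$, using the same initial point and noise for all $\sigma$. Its derivative in $\sigma$ solves the linear equation in (6.4), with drift $b^\sigma$ and $g=\phi(X^\sigma)v$. Hence
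$$E(s')-E(s)=\frac{c_n}\varepsilon\int_s^{s'}\mathbf E\big[N(\sigma,X^\sigma)\,e^{-\Psi_n(X^\sigma)/\varepsilon}\big]d\sigma,\qquad N(\sigma,\xi)\triangleq\int_{-S}^S\phi(\xi_t)\,v^*q^\sigma_t\,dt .$$
The functional $N$ is bounded and continuous. Regard $\sigma$ as uniform on $[s,s']$. By the contraction principle, $(\sigma,X^\sigma)$ satisfies a large deviations principle with good rate function $\mathcal J^\sigma-\Psi_n$.

On the closure of $\{N<0\}$ there is a time with $|\xi_t-x|\le r$ and $v^*q_t^\sigma\le0$. By (6.8), the negative part of $N$ therefore contributes $\preceq e^{-(\ell_\lambda+\eta)/\varepsilon}$.

Now bend a minimizer so that it passes through a point where $\phi>0$. For large $n$ and small $r$, the new path has $\mathcal J^\sigma\le\ell_\lambda+\eta/2$. By (6.8), $N>0$ at this path, so $N$ is bounded below by a positive constant near it. The positive part of $N$ therefore contributes $\succeq e^{-(\ell_\lambda+\eta/2)/\varepsilon}$. This proves (6.7).

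*Case (b).* Let $\ell^s$ be the minimum of $\mathcal J^s$ over paths meeting the support of $\phi$. Paths which avoid $\{\phi>0\}$ contribute equally to every $E(s)$. By Varadhan's lemma and bending, the others contribute $\exp\{-(\ell^s+o(1))/\varepsilon\}$.

By compactness, as $n\to\infty$ and $r\to0$, we have $\ell^s\to\ell_\lambda$, and the paths attaining $\ell^s$ converge to the unique minimizer. Both limits are uniform in $s$ and $\phi$. These paths therefore traverse $[x-r,x+r]$, and begin and end on the same side of it.

For such a path $\int\phi(\xi)\dot\xi\,dt=0$, so $\mathcal J^s$ depends on $s$ only through $\frac12\int b^s(\xi)^2dt$. On the support of $\phi$, $b^s$ has the sign of $b(x)\ne0$. This integral is thus strictly monotone in $s$, in the same direction for all these paths. Hence $\ell^s\ne\ell^{s'}$, and (6.7) follows. □

## A Appendix

We collect here the standard estimates used above, and prove Lemma 5.1.

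**Lemma A.1** *A stable model has a unique invariant law $\pi$ for small $\varepsilon$. Let $X_0$ have the law of Section 2, or the law $\pi$, or lie in a fixed ball.*

*(i) For every $K$ there is $R$ with $\sup_tP(|X_t|>R)\preceq e^{-K/\varepsilon}$. For $\pi$, the radius depends only on $K$, $c$, $R_0$ and a bound for $|b|$.*

*(ii) In the stationary regime, $(X,Y)$ satisfies on $[0,T]$ a large deviations principle with good rate function*
$$U(\xi_0)+\tfrac12\int_0^T\big(|\dot\xi-b(\xi)|^2+|\dot y-h(\xi)|^2\big)dt .$$

*(iii) For every $K$ and $\rho$ there is $N$ such that, for each fixed $n$, the probability that more than $N$ of $n$ consecutive steps fail to be quiet is $\preceq e^{-K/\varepsilon}$, uniformly in their position.*

*(iv) For every $R$ and $\delta>0$, the total variation distance between $\pi$ and the law of $X_t$ given $X_0=x$ is negligible, uniformly in $x\in B_R$ and $t\ge e^{\delta/\varepsilon}$.*

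*(v) In the setting of Section 2, $\sup_kP(F_k)\preceq e^{-c_0/\varepsilon}$ for some $c_0>0$.*

PROOF. (i) For small $\alpha>0$, the function $f=\exp\{\alpha(1+|x|^2)^{1/2}/\varepsilon\}$ satisfies $Lf\le-f+e^{C/\varepsilon}$, where $L$ is the generator. With ellipticity this gives existence and uniqueness of $\pi$. It also gives $\sup_t\mathbf Ef(X_t)\le e^{C'/\varepsilon}$ for the stated initial laws. Apply Markov's inequality.

(ii) Under (S2) and (S3), $\pi$ satisfies a large deviations principle with rate function $U$, see [6, Chapter 4, §4]. It is exponentially tight by (i). The pair $(X,Y)$ is a continuous function of $(X_0,W,V)$, so Schilder's theorem and the contraction principle apply.

(iii) By (i) we may start in a fixed ball, on which the large deviations upper bound is uniform. Take $\rho'<\rho$ with $|h|\le\rho/2$ on $B_{\rho'}$. By Lemma 3.2 (i), a pair $(\xi,y)$ of cost at most $K$ has $\xi$ in $B_{\rho'}$ on all but a bounded number of steps. On any remaining step, an increment of $y$ of size $\rho$ costs at least $\rho^2/8$. This bounds the number of steps which are not quiet, independently of $n$.

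(iv) Given $K$, take $R'\ge R$ from (i), valid for starting points in $B_R$ and for $\pi$. Take $\rho$ from Lemma 5.1, applied with $h=0$ and $\kappa=\delta/2$. For some fixed $n$, the signal goes from any point of $B_{R'}$ to $B_\rho$ in time $n-1$ with probability at least $\frac12$. So its kernel at time $n$ dominates $\frac12e^{-\kappa/\varepsilon}$ times Lebesgue measure on $B_\rho$.

Try to couple the signal with a stationary copy at each multiple of $n$. The probability of failure up to $t=e^{\delta/\varepsilon}$ is at most
$$\big(1-\tfrac12|B_\rho|e^{-\kappa/\varepsilon}\big)^{\lfloor t/n\rfloor}$$
plus the probability that either copy is outside $B_{R'}$ at one of these times. The sum is $\preceq e^{-(K-\delta)/\varepsilon}$. Here $K$ is arbitrary, and the distance to $\pi$ is nonincreasing in $t$.

(v) Take $R$ from (i) with $K=1$. Choose $n$ so that all trajectories from $B_R$ are close to $0$ after time $n$. For $k\ge n$ and $|X_{k-n}|\le R$, Gronwall's lemma shows that $F_k$ forces an oscillation of $W$ of fixed size on $[k-n,k+1]$. For $k<n$, it forces such an oscillation on $[0,n]$, or a fixed deviation of $X_0$ from $\bar x$. All these events have exponentially small probability. □

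PROOF OF LEMMA 5.1. We use the following consequence of Aronson's estimates [1]. Consider standard Brownian motion with a measurable, time dependent drift bounded by $C$. Its transition density over unit time is bounded above. If the process is killed on leaving a ball of radius $5$, the density is bounded below between points of the concentric ball of radius $3$. Both bounds are positive constants depending only on $C$ and $m$.

Take $k=0$ and $y_0=0$, and let $B_{2\rho}$ be disjoint from $\bar O$. Let $\tilde P_x$ be the law of the diffusion with drift $b-Dh^*y_t$. By Itô's formula and Girsanov's theorem,
$$\mathcal K_0(x,E)\le e^{C\rho/\varepsilon}\tilde P_x(X_1\in E),\qquad\mathcal K_0^\circ(x,E)\ge e^{-C\rho/\varepsilon}\tilde P_x\Big(X_1\in E,\ \sup_{[0,1]}|X|<2\rho\Big).$$

Rescale space and time by $\varepsilon$ on $[1-\varepsilon,1]$. The upper estimate then gives $\tilde P_x(X_1\in E)\le C\varepsilon^{-m}|E|$.

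For the lower bound, divide $[0,1]$ into $n=\lceil\rho^2/\varepsilon\rceil$ equal parts, and use the length unit $l=\sqrt{\varepsilon/n}$. The drift is $O(\rho)$ on $B_{2\rho}$, so in these units it is bounded independently of $\rho$ and $\varepsilon$. Any two points of $B_\rho$ are joined by $n$ collinear increments of length at most $2\rho/n\le2l$. Chaining the lower estimate through balls of radius $l$ bounds the killed density below by $c_1^nl^{-m}\ge e^{-C\rho^2/\varepsilon}$, for small $\varepsilon$. It remains to take $\rho$ small in terms of $\kappa$. □
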